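# The Price of Separate Cardinality and Length Cuts in the Metric Black and White Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Black and White Traveling Salesman Problem* (BWTSP), each chain of the tour between consecutive black vertices may contain at most $Q$ white vertices and have length at most $L$. The branch-and-cut algorithm of Ghiani, Laporte and Semet enforces these limits by separate families of inequalities. We ask how much this would lose if both families were complete, that is, if one intersected the two exact convex hulls.

Consider symmetric distances satisfying the triangle inequality, and $k$ black vertices. We prove that if the intersection is non-empty, then some tour respects $Q$ and exceeds $L$ by a factor of at most $(1+o(1))\log_2 k$. This factor is asymptotically exact, already on a line. If $Q$ may be raised to $\lceil(1+\varepsilon)Q\rceil$, the same holds with $\min\{k,1/\varepsilon\}$ in place of $k$. On the worst-case instances, with $k$ fixed, such cuts and branching on variables require exponentially many nodes. On feasible instances, the worst-case cost ratio lies between $(k-1)/2$ and $k$. In contrast, a relaxation with one variable per feasible chain loses only a constant factor in $L$.

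**Key words:** Traveling salesman problem, valid inequalities, Lagrangean decomposition, branch-and-cut, worst-case analysis.

---

An instance of the undirected *Black and White Traveling Salesman Problem* (BWTSP) consists of a complete graph on $V=B\cup W$, distances $c$, a positive integer $Q$ and a positive number $L$. Here $n=|V|$, the $k=|B|\ge2$ vertices of $B$ are *black*, and those of $W$ are *white*. The black vertices divide a Hamiltonian cycle, or *tour*, into $k$ *chains*. One seeks a shortest tour whose chains each contain at most $Q$ white vertices (*cardinality constraints*) and have length at most $L$ (*length constraints*). We assume throughout that $c$ is symmetric, non-negative and satisfies the triangle inequality. Vertices may share a location.

Ghiani, Laporte and Semet (2006) gave a formulation in edge variables and many valid inequalities. Their root bounds were close to the optimum, although tight length limits made the search difficult. Each of their inequalities is derived from at most one of the two limits: their cardinality cuts never use $L$, and the validity of their length, Hamiltonian chain and mop inequalities does not depend on $Q$. It is natural to ask how far this programme could go. If all inequalities of both kinds were known, would the resulting linear program come close to recognizing whether the two limits are compatible?

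Later studies have changed the formulation. Muter (2015) generates feasible chains as columns, and Gouveia, Leitner and Ruthmair (2017) use position- and distance-dependent layered graphs. Worst-case guarantees for the case $L=\infty$ were given by Bhattacharya, Hu and Kononov (2007). The closest work on the longest route is the constant-factor algorithm of Das, Jain and Kumar (2020) for rooted min-max tree cover with hard capacities, which is analyzed against the integer optimum. Optimizing over an intersection of convex hulls is the principle of Lagrangean decomposition (Guignard and Kim 1987). We know of no worst-case analysis of this bound for the BWTSP.

Our aim is to determine the loss, including its leading constant. Section 1 defines the relaxation and states the main theorem. Lower bounds are proved in Section 2 and the matching upper bound in Section 3. Section 4 makes a comparison with the chain relaxation, and conclusions follow in Section 5.

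## 1. Relaxation and valid inequalities

A *$Q$-tour* is a tour satisfying the cardinality constraints, and an *$L$-tour* is a tour satisfying the length constraints. Let $P_Q$ and $P_L$ be the convex hulls of their incidence vectors. Every linear program whose inequalities are each valid for all $Q$-tours or for all $L$-tours contains $P_Q\cap P_L$. So does the projection of any extended formulation that models the two limits separately and links them only through the edge variables.

Let $\Lambda(q)$ be the least possible length of the longest chain in a tour with at most $q$ white vertices per chain. The instance is feasible if and only if $\Lambda(Q)\le L$. For $\varepsilon\ge0$, define
$$\rho(k,\varepsilon)=\sup\ \Lambda(\lceil(1+\varepsilon)Q\rceil)/L,$$
the supremum being over all instances with at most $k$ black vertices and $P_Q\cap P_L\ne\emptyset$.

**Theorem.** *Let $\mu=\min\{k,1/\varepsilon\}$, with $\mu=k$ if $\varepsilon=0$. Then*
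$$\rho(k,\varepsilon)=(1+o(1))\log_2\mu\qquad(\mu\to\infty).$$
*For $\mu\ge24$, instances on a line give $\rho(k,\varepsilon)\ge\log_2\mu-9/2$.*

The upper bound uses one family of inequalities from each polytope. As usual, $\delta(U)$ is the set of edges with exactly one end in $U$, and $x(E')=\sum_{e\in E'}x_e$.

### 1.1 Cardinality constraints

**Lemma 1.** *If $x\in P_Q$ and $U\subseteq V$, then $\tfrac12x(\delta(U))\ge |W\cap U|/Q-|B\cap U|$.*

**Proof.** In a $Q$-tour, at least $|W\cap U|/Q$ chains contain a white vertex of $U$. For each of them, the number of its edges in $\delta(U)$ plus the number of its ends in $U$ is at least 2. Sum over the chains and use convexity. □

### 1.2 Length constraints

Scale distances so that $L=2$. Let $p(v)$ be the distance from $v$ to a given non-empty vertex set, and put
$$U(u)=\{v:p(v)\le u\},\qquad f(u)=\tfrac12x(\delta(U(u))),\qquad \beta(u)=|B\cap U(u)|.$$

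**Lemma 2.** *If $x\in P_L$ and $\sigma\le\tau$, then*
$$\int_\sigma^\tau f(u)\,du\le\int_\tau^{\tau+1}\big(\beta(u)-\beta(\sigma-1)\big)\,du. \tag{1}$$

**Proof.** It suffices to consider an $L$-tour. View its edges as segments and extend $p$ linearly along them, so that $p$ is 1-Lipschitz. Twice the left-hand side is the total variation of $p$ along the tour, counted only within $[\sigma,\tau]$.

Split every chain at its midpoint. Each black vertex $b$ then starts two half-chains of length at most 1. Such a half-chain contributes nothing if $p(b)\le\sigma-1$. Otherwise it contributes at most
$$\min\{1,(\tau+1-p(b))^+\}=\int_\tau^{\tau+1}\mathbf 1[p(b)\le u]\,du.$$
Summing over $b$ gives (1). □

## 2. Lower bounds

### 2.1 Instances on a line

We construct a $Q$-tour and an $L$-tour that look the same locally. In the first, the black vertices send their chains towards two large groups of white vertices. In the second, they send short chains in the opposite direction.

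**Proposition 1.** *Let $m\ge2$ and $t\ge1$ be integers, and let $k=2^{m+1}-2$. There is an instance on a line with $k$ black vertices, $L=2$, $Q=24kt$ and $n\le k+24k^2t$, such that:*

i) *$\Lambda(q)\ge(m-\frac12)L$ whenever $Q\le q\le(1+\frac1{4k})Q$;*

ii) *some random $Q$-tour and some random $L$-tour have incidence vectors with the same joint distribution on any $t$ coordinates. In particular, $P_Q\cap P_L\neq\emptyset$.*

**Proof.** Use the points $0,1,\dots,2m-1$. For $0\le i<m$, place $2^{m-1-i}$ black vertices at point $i$, and as many at point $2m-1-i$. We describe two closed walks as cyclic sequences of *events*. An event is a unit step or a visit to a black vertex.

The first walk visits all black vertices of the left half, and then all those of the right half. Between two left vertices it travels via point $0$, and between two right vertices via point $2m-1$. When changing halves, it travels via the near end of the line and then the far end.

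The second walk goes from $0$ to $2m-1$ and back. It visits one black vertex at each even point on the way out, and one at each odd point on the way back, starting with $2m-1$. Each further black vertex at a point is inserted after the first one, preceded by a unit step towards the middle and a step back. Consecutive black visits are thus at most two steps apart.

For $i<m$, the first walk crosses the interval $[i,i+1]$ exactly $2+2\sum_{i<j<m}2^{m-1-j}=2^{m-i}$ times. The second crosses it $2+2(2^{m-1-i}-1)=2^{m-i}$ times. The right half is symmetric. Hence both walks have $3k-2$ events, and equally many events ending at each point.

After each event, insert a run of $2t$ white vertices located at the current point. This requires the same white vertices for both walks, fewer than $Q/4$ in total. Finally, create $(k/2+1/4)Q$ extra white vertices at point $0$ and $(k/2-3/4)Q$ at point $2m-1$.

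Adding the extra vertices to any runs at their locations turns the second walk into an $L$-tour $T_2$. In the first walk, the $k/2+1$ chains reaching a given end of the line have spare capacity above $(k/2+3/4)Q$. All chains together have spare capacity above $(k-1/4)Q$. By Hall's theorem the extra vertices fit into runs at their locations, giving a $Q$-tour $T_1$.

With capacity $q\le(1+\frac1{4k})Q$, the white vertices at $0$ need at least $k/2+1$ chains, and those at $2m-1$ need at least $k/2$. Some chain therefore visits both ends. This proves i).

To prove ii), define the *class* of a vertex by its location and colour. A *window* is the sequence of classes of $2t+1$ consecutive vertices of a tour, up to reversal. A window contains at most one event. The windows containing an event are determined by the location of the black vertex or the interval crossed. Every other window consists of white vertices at one point, and the number of these is then determined by the number of white vertices there. Thus $T_1$ and $T_2$ have the same multiset of windows.

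It follows that every connected class-labelled graph with at most $t$ edges has equally many class-preserving homomorphisms into $T_1$ and $T_2$. Indeed, once one vertex has been mapped, the image lies in the window centred there. The equality extends to disconnected graphs by taking products. It extends to injective homomorphisms by the standard Möbius inversion over identifications of vertices (Lovász 2012).

Now apply a uniformly random class-preserving permutation to each tour. This preserves its constraints. A given set of at most $t$ edges has the same probability of lying in either random tour, and inclusion–exclusion gives ii). □

For $\mu\ge24$, take the largest $m$ with $2^{m+1}-2\le\mu/4$. Then $m>\log_2\mu-4$. Since $Q/(4k)$ is an integer in this instance, i) applies to $q=\lceil(1+\varepsilon)Q\rceil$. This proves the lower bound of the Theorem.

### 2.2 Branching

Consider a search tree that branches on edge variables and closes a node only when its linear program is infeasible. At each node, allow any inequality valid for all $Q$-tours, or for all $L$-tours, that obey the variable fixings of the node.

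**Proposition 2.** *On the instance of Proposition 1, every such proof of infeasibility has at least $2^t$ leaves. This remains true if the length limit is raised to any value below $(m-\frac12)L$.*

**Proof.** Call a node *live* if the random $Q$-tour obeys its fixings with positive probability, and a *fork* if both its children are live. Take a live node with fewer than $t$ forks above it. Condition both random tours on the fixings made at those forks.

Every other fixing of the node then holds with probability one for the $Q$-tour. By ii), it does so for the $L$-tour as well. Again by ii), the two conditional mean vectors coincide. This common vector satisfies all fixings and all permitted cuts, so the node cannot be closed. Hence every path of live nodes from the root to a leaf passes through at least $t$ forks. Raising the length limit leaves both random tours valid. □

For fixed $k$, the tree thus has $2^{\Omega(n)}$ leaves.

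### 2.3 Tour cost

Let $z^*$ be the optimal value of a feasible instance, and let $\underline z=\min\{cx:x\in P_Q\cap P_L\}$.

**Proposition 3.** *Every feasible instance satisfies $z^*\le k\underline z$. For each $k\ge3$, there are feasible instances in the Euclidean plane with $z^*/\underline z$ arbitrarily close to $(k-1)/2$.*

**Proof.** If $\underline z\ge L$, then $z^*\le kL\le k\underline z$. If $\underline z<L$, some $Q$-tour has total length at most $\underline z$ and is therefore feasible.

For the examples, set $L=2$ and $Q=k-2$. Put $k-1$ black vertices at the origin. Put the last black vertex $b$ and $3Q$ white vertices at distinct points of a very short arc of the unit circle.

A feasible chain with both ends at the origin contains at most one white vertex. The two chains at $b$ contain at most $2Q$. Each of the other $Q$ chains must therefore take one white vertex. Such tours are feasible, and $z^*$ tends to $2(k-1)$ as the arc shrinks.

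Fix an order of the black vertices, and use only the two chains at $b$ and one further chain for the white vertices. The loads $(Q,Q,Q)$ give a $Q$-tour, and the loads $(Q,2Q-1,1)$ give an $L$-tour. Averaging either tour over all permutations of $W$ gives the same vector. Its cost tends to 4. Since every tour costs at least a round trip to the arc, and every point of $P_Q$ needs at least two such trips by Lemma 1 applied to the arc, $\underline z$ also tends to 4. □

## 3. The upper bound

Fix $x\in P_Q\cap P_L$ and an integer $q\ge Q$, and scale so that $L=2$. Put
$$\eta=1-Q/q,\qquad M=\min\{k,1/\eta\},$$
with $M=k$ if $\eta=0$. We use the constants
$$a=39,\qquad C=100a,\qquad R=4C,$$
and an integer parameter $D\ge3R$. The notation $O_D(1)$ denotes a quantity bounded in terms of $D$ alone. Define
$$r=14D+\frac{D+2R}{D-2R-3}\,\log_2M. \tag{2}$$

We construct a tour with at most $q$ white vertices per chain and chains of length at most $2r+O_D(1)$, as follows.

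**Step 1** (Sites). Group the vertices into sites, each lying on a short closed walk.

**Step 2** (Assignment). Assign the white vertices to sites within distance $r$, while every site keeps a reserve of its own white vertices.

**Step 3** (Tour construction). Use the reserves to ensure that each chain makes only two long moves.

We may assume $k\ge C$. Otherwise $V$ lies on a closed walk of length less than $2C$, and reordering the chains of any $Q$-tour gives $\Lambda(q)=O(1)$.

We also replace $c$ by shortest-path distances in the support graph of $x$. This decreases no distance and changes no support edge, so it preserves the hypothesis and only strengthens the conclusion. Every support edge has length at most 2, and every vertex is within distance 1 of a black vertex.

### 3.1 Step 1: Sites

Let $S\subseteq W$ be non-empty and let $p$ be the distance to $S$. Lemma 1 gives $f(u)\ge|S|/Q-\beta(2)$ on $[0,1]$, and Lemma 2 gives $\int_0^1f\le\beta(2)$. Hence at least $|S|/(2Q)$ black vertices lie within distance 2 of $S$.

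Take an $L$-tour $T$. Cut the white vertices of each chain into batches of size $Q$ and a smaller remainder. Give the remainder to the black vertex starting the chain. By Hall's theorem, each batch can be given to a black vertex within distance 2 of it, with at most two batches per black vertex. Each black vertex now has fewer than $3q$ white vertices. They lie within distance 4 of it, on a closed walk through it of length at most 20.

Cut the black vertices, in their order on $T$, into blocks with $C\le k_s<2C$ vertices. A block together with its white vertices is a *site* $s$. Its first black vertex $z_s$ is its *centre*, and distances between sites are measured between centres. Let $w_s$ be the number of white vertices of $s$ divided by $q$. Call $s$ *light* if $w_s\le2^{-D}$, *heavy* if $w_s\ge2a$, and *medium* otherwise.

Suppose the medium sites with centres within $2D$ of some vertex have total weight at least $2a$. Choose a minimal subfamily of weight at least $2a$, and transfer all its white vertices to one member. The subfamily has weight below $4a$ and at most $4a2^D$ members. None of them remains medium. Repeat this operation as long as possible.

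The resulting sites have the following properties.

- **(S1)** We have $w_s<6C$, and each site lies on a closed walk of length $O_D(1)$. Cyclically consecutive sites are within distance $R$.
- **(S2)** The black vertices of $s$ are within $R$ of $z_s$. Its white vertices are within $5D$ of $z_s$, and within $R$ if $s$ is not heavy.
- **(S3)** The medium sites with centres within $2D$ of any one vertex have total weight below $2a$.

### 3.2 Step 2: Assignment

Put $h_s=\min\{w_s,a\}$. For a family $Y$ of sites, $w(Y)$, $h(Y)$ and $k(Y)$ denote the corresponding sums.

**Proposition 4.** *The white vertices can be assigned to sites within distance $r$ of their own site, so that each site $s$ receives at most $qk_s$ vertices, including at least $qh_s$ of its own.*

**Proof.** We must transport supplies $q(w_s-h_s)$ into capacities $q(k_s-h_s)$. Suppose Hall's condition fails for a family $Y$. Let $X$ be the family of sites farther than $r$ from every site of $Y$, and let $I$ consist of the sites outside $X\cup Y$. With $k'=k(Y)+k(I)$, the failure reads
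$$w(Y)>k'-h(I). \tag{3}$$
The family $X$ is non-empty because $|W|\le qk$.

Let $p$ be the distance to the centres of $X$. Let $N(u)$ be the number of black vertices outside the sites of $X$ with $p\le u$. Then $N(u)\le k'$, and $N(u)=\beta(u)-k(X)$ for $u\ge R$. We show that $N$ nearly doubles per unit of distance, which will contradict $N\le k'$.

We use two observations.

**(A)** At most $N(u+R)/C$ sites outside $X$ have $p(z_s)\le u$. Their total $h$-value is at most $N(u+R)/100$. This follows from (S2), $k_s\ge C$ and $h_s\le a$.

**(B)** If $p(v)>u\ge R+4$, some black vertex outside the sites of $X$ has $p\le u$ and is within $p(v)-u+4$ of $v$. Indeed, a shortest support path from the centres of $X$ to $v$ contains a vertex with $p\in(u-3,u-1]$. Take a black vertex within distance 1 of it.

Let $J(u)$ be the family of sites of $I$ having a white vertex in $U(u)$. For $R\le u\le r-5D$, the set $V\setminus U(u)$ contains all white vertices of $Y$ and of $I\setminus J(u)$. It contains exactly $k'-N(u)$ black vertices. Apply Lemma 1 to this set, multiply by $Q/q=1-\eta$, and use $f\ge0$ and (3). This gives
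$$f(u)\ge N(u)+\eta\big(k'-N(u)\big)-h(J(u))+\sum_{s\in I\setminus J(u)}(w_s-h_s). \tag{4}$$

*Initial estimates.* Put $N_0=N(8D)$. Applying (B) to a centre of $Y$ shows that $N_0\ge1$. Let $H$ be the total $h$-value of the heavy sites of $I$ with $p(z_s)>7D$.

For $u\in[D,2D]$, the sites of $J(u)$ have $p(z_s)\le7D$, so $h(J(u))\le N_0/100$ by (A). Heavy sites satisfy $w_s-h_s\ge h_s$. Thus (4) gives $f(u)\ge\eta k'+H-N_0/100$ on this interval. By Lemma 2,
$$D\,(\eta k'+H-N_0/100)\le N(2D+1)\le N_0 .$$
Hence $\eta k'+H\le N_0/50$. Together with (A) and $k'\le k$, this yields
$$k'\le MN_0,\qquad \sum_{s\in I,\ s\text{ heavy}}h_s\le\frac{3N_0}{100}. \tag{5}$$

*Growth.* We claim that
$$N(u+D+2R)\ge2^{D-2R-3}N(u)\qquad(8D\le u\le r-6D). \tag{6}$$
Put $N_1=N(u+2R)\ge N_0$. We may assume $N(u+D+2R)\le2^DN_1$, since otherwise (6) holds. We first bound $h(J(u+D))$. Its non-heavy sites have $p(z_s)\le u+D+R$.

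- Its heavy sites contribute at most $3N_1/100$, by (5).
- By (A), it has at most $2^DN_1/C$ light sites. They contribute at most $N_1/C$.
- Each of its medium sites is within $D+2R+4\le2D$ of a site $s'\notin X$ with $p(z_{s'})\le u+R$. To see this, take $s'=s$ if $p(z_s)\le u$, and otherwise take the site of the black vertex given by (B). There are at most $N_1/C$ such sites $s'$. By (S3), the medium sites contribute at most $2aN_1/C=N_1/50$.

Thus $h(J(u+D))\le N_1/2$. Since $J$ is increasing, (4) gives $f\ge\varphi:=N-N_1/2$ on $[u,u+D]$.

Set $\sigma=u+2R+1$ and $F(i)=\int_\sigma^{\sigma+i}\varphi$. Then $F(1)\ge N_1/2$. For integers $1\le i\le i_0:=D-2R-1$, Lemma 2 gives
$$F(i)\le\int_{\sigma+i}^{\sigma+i+1}(N-N_1)\le F(i+1)-F(i).$$
Consequently,
$$N(u+D+1)\ge F(i_0+1)-F(i_0)\ge F(i_0)\ge2^{i_0-2}N_1,$$
which proves (6).

By (2), we can apply (6) successively $\lfloor\log_2M/(D-2R-3)\rfloor+1$ times, starting at $u=8D$. We obtain a value of $N$ exceeding $MN_0$. This contradicts (5). □

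### 3.3 Step 3: Tour construction

The assignment may require a black vertex to collect white vertices from many distant sites. We remove this difficulty by passing the fragments along three laps through the reserves.

**Proposition 5.** *We have $\Lambda(q)\le2r+O_D(1)$.*

**Proof.** Add dummy white vertices at each centre $z_s$, belonging and assigned to $s$, until $s$ receives exactly $qk_s$ vertices. The dummies will be deleted at the end. Call $s$ *rich* if at least $aq$ of its own white vertices are assigned to it.

A site that is not rich keeps all its own white vertices. It therefore receives more than $q(C-a)\ge qC/2$ vertices from rich sites. A rich site sends fewer than $6Cq$ vertices to other sites. By Hall's theorem, each non-rich site $s$ can be mapped to a rich site $\pi(s)$ within distance $r$, with at most 12 sites mapped to any one. Put $\pi(s)=s$ for rich $s$. Number the sites $1,\dots,\nu$ in cyclic order, with $\nu$ rich.

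For every $s$, set aside from site $\pi(s)$ three black vertices and $3q$ of its own white vertices that are assigned to it. Call these vertices *stop $s$*. The stops can be chosen disjoint because $3\cdot13=a$. Every site retains at least one black vertex. Distribute the remaining white vertices among the remaining black vertices of their assigned sites, exactly $q$ to each.

List the remaining white vertices in the order of their own sites, and cut the list into groups of $q$, as in the rounding of Shmoys and Tardos (1993). The white vertices form the edges of a $q$-regular bipartite multigraph between groups and remaining black vertices. By König's theorem, each group $G$ can be matched with a distinct black vertex $b_G$ to which one of its members is assigned. Let $s_G$ be the site to which this member belongs.

If $G$ lies in one site, let it be the *load* of $b_G$. Otherwise call $G$ *split*, and let the load of $b_G$ be $q$ white vertices of stop $s_G$. The number $g_s$ of split groups with $s_G=s$ is at most 2, so the stops contain enough vertices.

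Every load lies in one site within distance $r$ of the site of $b_G$. For a split group with $s_G$ rich, this holds because $\pi(s_G)=s_G$. If $s_G$ is not rich, it holds because $b_G$ lies in $s_G$.

It remains to serve the split groups and the unused white vertices of the stops. Let $Z_s$ be the set of vertices of site $s$ in split groups, and put
$$\alpha_s=q+\sum_{i<s}\big(|Z_i|-qg_i\big)\qquad(s=1,\dots,\nu+1).$$
Then $\alpha_1=\alpha_{\nu+1}=q$. We claim that
$$\alpha_s\ge0,\qquad \alpha_s+|Z_s|\le3q. \tag{7}$$

In $\alpha_s-q$, the contribution of a split group cancels unless it crosses the boundary between sites $s-1$ and $s$. At most one group does so, and it contributes at least $-q$. In $\alpha_s+|Z_s|-q$, a split group can contribute positively only if it crosses one of the two boundaries of site $s$. There are at most two such groups, each contributing at most $q$. This proves (7).

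Identify stop $0$ with stop $\nu$. Form *leg $s$* from $Z_s$, from $\alpha_s$ white vertices of stop $s-1$, and from $3q-\alpha_s-|Z_s|$ white vertices of stop $s$. Each stop is used up exactly, since
$$(3q-\alpha_s-|Z_s|)+\alpha_{s+1}+qg_s=3q.$$
Divide each leg into three parts of size $q$.

The tour first makes three laps through the stops $\nu,1,\dots,\nu-1$, visiting a new black vertex at each stop. On each passage from stop $s-1$ to stop $s$, it collects one part of leg $s$. The third lap ends at a remaining black vertex of site $\nu=\pi(\nu)$. The tour then visits all remaining black vertices in the site order $\nu,1,\dots,\nu-1$, collecting the load of each before moving to the next. It closes at its starting vertex in site $\nu$.

A chain of the first three laps passes through sites $\pi(s-1)$, $s$ and $\pi(s)$, in this order. Any other chain passes through a site, a site within distance $r$ of it, and then the first site or its successor. By (S1), each chain can be routed with length at most $2r+R+O_D(1)$. Each has exactly $q$ white vertices, and deleting the dummies increases no length. □

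For $q=\lceil(1+\varepsilon)Q\rceil$ we have $M\le\mu+1$. Since $L=2$, Proposition 5 gives
$$\rho(k,\varepsilon)\le\frac{D+2R}{D-2R-3}\,\log_2(\mu+1)+O_D(1).$$
As $D$ can be arbitrarily large, the proof of the Theorem is complete.

## 4. Comparison with the chain relaxation

We now impose both limits on the same chain, as in the approach of Muter (2015). The *chain relaxation* has a variable $y_P\ge0$ for every black-to-black chain $P$ satisfying both limits. The chains through a white vertex have total weight 1, and those ending at a black vertex have total weight 2. We also require the chains of positive weight to form a connected graph, as is implied by the usual connectivity constraints.

**Proposition 6.** *If the chain relaxation is feasible, then $\Lambda(Q)=O(L)$, with an absolute constant.*

The proof adapts the scheme of Das, Jain and Kumar (2020), including their groups of size $\lceil Q/4\rceil$ and their dummy vertices, to a fractional solution. It uses three published facts.

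- A tree of length at least $\ell$, with edges of length at most $\ell$, splits into edge-disjoint subtrees with lengths in $[\ell,3\ell]$. This follows from the decomposition of Even et al. (2004), with the leftover subtree attached to an adjacent one.
- With non-negative costs, a non-negative arc vector that enters every non-empty set of non-root vertices with weight at least 1 costs at least as much as some spanning arborescence (Edmonds 1967).
- The vertices of a connected graph have a cyclic order in which consecutive vertices are at most three edges apart (Karaganis 1968).

**Proof.** Call a set *compact* if it lies on a closed walk of length $O(L)$. By connectivity and the third fact, the black vertices have a cyclic order with steps of length at most $3L$. It therefore suffices to give each black vertex at most $Q$ white vertices that form a compact set with it.

We first do this without the limit $Q$. A minimum spanning tree $F$ of $V$ has edges of length at most $L$. If its length is below $2L$, then $V$ is compact, and the proposition follows from $|W|\le Qk$. Otherwise split $F$ into subtrees with lengths in $[2L,6L]$.

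Take any $j$ subtrees, with vertex set $X$, and let $\omega$ be the total weight of the chains meeting $X$. Add a root at distance $L$ from all of $X$. Each chain meeting $X$ yields a directed path of length at most $2L$ from the root through its vertices in $X$. By the second fact, $X$ and the root have a spanning tree of length at most $2L\omega$.

By Kruskal's algorithm, the edges of $F$ inside $X$ extend to a minimum such tree. Hence $j\le\omega$. The chains meeting $X$ have at least $\omega$ distinct black ends. Hall's theorem thus matches the subtrees with distinct black vertices within distance $L$. This gives a partition of $W$ into possibly empty sets $W_b$ such that $W_b\cup\{b\}$ is compact.

Next, let each white vertex send $y_P/2$ to each end of each chain $P$ through it. A black vertex $b$ receives a total $\ell_b\le Q$. By integrality of flows, the white vertices can be assigned within distance $L$ so that $b$ receives at most $\lceil\ell_b\rceil$. This settles the case $Q=1$, so assume $Q\ge2$. Add $d_b>Q-\ell_b-1$ dummies at $b$ so that exactly $Q$ vertices are assigned to it. Each dummy sends one unit to its black vertex.

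Put $u=\lceil Q/4\rceil$. A *pack* consists of $u$ white vertices on one chain of positive weight, or of $u$ dummies of one black vertex. Choose a maximal family of disjoint packs. From packed vertices, $b$ receives at least
$$\ell_b+d_b-2(u-1)\ge(Q-1)/2\ge u/2,$$
while each pack sends $u$ in total. By Hall's theorem, each black vertex can be mapped to a pack within distance $L$, with at most two black vertices per pack. Enlarge the pack of $b$ by the unpacked vertices of $W_b$ and the unpacked dummies of $b$.

The enlarged packs are compact, have at least $Q/4$ vertices each, and partition the $Qk$ white vertices, dummies included. Every pack is within $O(L)$ of a black vertex, and conversely. By connectivity and the third fact, the packs can be ordered with steps of length $O(L)$.

List their vertices in this order and cut the list into groups of $Q$. Each group meets at most five consecutive packs and is therefore compact. By König's theorem, the groups can be matched with the black vertices so that each group contains a vertex assigned to its partner. Deleting the dummies completes the proof. □

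## 5. Conclusions

For the metric BWTSP with $k$ black vertices, complete knowledge of the cardinality polytope and of the length polytope determines the smallest feasible chain length only up to a factor $(1+o(1))\log_2k$. Linking the two limits through products of a fixed number of edge variables cannot improve this, by Proposition 1, and branching on variables can require exponentially many nodes. A fixed relative surplus of capacity reduces the factor to a constant. So does imposing both limits on each chain of a fractional solution.

These are worst-case results. The constants in our upper bounds are large, and the bounds say nothing about typical instances. We do not know whether $\rho(k,0)=\log_2k+O(1)$, nor whether the particular inequalities of Ghiani, Laporte and Semet already guarantee a factor $O(\log k)$.
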